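# Sharp Minimax Hazard Rate Estimation Using Mixtures of Inverse Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of the hazard rate function on the whole half-line from $n$ independent lifetimes whose density is an arbitrary mixture of Inverse Gaussian (IG) kernels with threshold and drift below known bounds. The loss is the squared Hellinger distance, written in terms of hazard rates. Suppose that $F(t)\le Mt^{\alpha}$ and $1-F(t)\le Mt^{-\beta}$, where $\alpha>0$, $\beta\ge 1/2$ and $M$ is large enough. For uncensored data, we prove that the minimax risk is asymptotic to
$$\Big(\frac1\alpha+\frac1\beta\Big)\frac{(\log n)^2}{8\pi^2n},$$
and that one estimator attains it without knowing $\alpha$, $\beta$ or $M$. The maximum likelihood estimator, which needs no bandwidth selection, attains the same rate up to a constant. It keeps this rate under independent right censoring if the censoring law obeys the same bound at zero. This follows from a risk bound without logarithmic loss for maximum likelihood in convex models.

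**Keywords:** Inverse Gaussian kernel, hazard rate function, mixture, maximum likelihood, exact minimax constant.

## 1. Introduction

The hazard rate of a lifetime is hardest to estimate at the two ends of its range. Failures may be highly concentrated near zero, and few individuals remain at risk in the tail. This paper computes the statistical cost of each end in a nonparametric model built from the IG kernel.

Kernel estimation of the hazard rate goes back to Watson and Leadbetter (1964). To treat the boundary, Chen (2000) introduced gamma kernels and Scaillet (2004) the IG kernel. Salha (2012) divided the IG density estimator by one minus its integral, and studied the resulting hazard estimator at a fixed point, where the mean squared error has order $n^{-4/5}$. Breuil and Kaakaï (2025) gave a general theory for such kernels, and Efromovich (2016) found exact minimax constants for smooth hazard rates. These hazard rate results concern a fixed point or a bounded interval. The ratio of Salha (2012) cannot be used on the whole half-line. Its kernel has a positive limit as the point of estimation tends to infinity, so the estimated survivor function eventually becomes negative.

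This defect disappears when the kernel is used as a density in the lifetime and is mixed over its parameters. Every such mixture has a positive hazard rate on $(0,\infty)$. It is also the law of the time at which a Brownian motion with a random drift reaches a random threshold, a standard model of heterogeneity in survival analysis; see Aalen and Gjessing (2001) and Lee and Whitmore (2006).

For nonparametric mixtures, the usual entropy method loses a logarithm. For normal mixtures with a sub-Gaussian mixing law, Ghosal and van der Vaart (2001) and Zhang (2009) obtained the squared Hellinger rate $(\log n)^2/n$, while the lower bound of Kim (2014) is $(\log n)/n$; see also Jia, Polyanskiy and Wu (2023). For Laplace transforms, which are closer to our model, Gao, Li and Wellner (2010) found entropy of order $\log^3(1/\varepsilon)$, corresponding to the rate $(\log n)^3/n$. Compton et al. (2026) removed the logarithm from the local entropy of mixtures of finitely many known densities. Exact constants are known for balls of analytic densities under quadratic loss (Golubev and Levit, 1996). We know of no earlier exact constant for the Hellinger risk over a nonparametric mixture of continuous densities.

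In this paper, we find such a constant for IG mixtures with bounded parameters and polynomial tail bounds. Section 3 shows that the maximum likelihood estimator of Kiefer and Wolfowitz (1956) has risk $O((\log n)^2/n)$, and proves the lower bound. Section 4 gives a bandwidth rule that attains the constant for uncensored data.

## 2. Preliminaries

This section gives the conditions, the loss, the estimator and two lemmas. We write the IG kernel as
$$k_{a,\theta}(t)=\frac{a}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(a-\theta t)^2}{2t}\Big),\qquad t>0. \tag{1}$$
It is the density of the time at which a Brownian motion with drift $\theta\ge0$ reaches the level $a>0$. The kernel $K_{IG}(x,1/h)$ of Salha (2012) has $a=h^{-1/2}$ and $\theta=a/x$.

Let $X_1,\dots,X_n$ be independent lifetimes with density $f$, distribution function $F$, survivor function $S=1-F$ and hazard rate $r=f/S$. Throughout, $L=\log n$, and $A,B>0$ are fixed and known. The letters $c,C$ denote positive constants which may change from line to line.

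**Conditions**

1. $f=\int k_{a,\theta}\,dG(a,\theta)$ for some probability measure $G$ on $(0,A]\times[0,B]$.
2. $F(t)\le Mt^\alpha$ and $S(t)\le Mt^{-\beta}$ for all $t>0$, where $\alpha>0$ and $\beta\ge1/2$.

Let $\mathcal M$ be the class defined by Condition 1, and $\mathcal F(\alpha,\beta,M)$ the class defined by both conditions. No smoothness of $G$ is assumed. When $\alpha<1$, the hazard rate may be unbounded at zero. Let $M_0$ be the smallest $M$ for which $k_{A,B}$ satisfies Condition 2.

Let $\mathcal F_0$ consist of the mixtures with $a=A$, that is, with one fixed bandwidth and an arbitrary law of the drift on $[0,B]$. Passage times decrease with the drift, so comparison with $k_{A,B}$ and $k_{A,0}$ gives
$$\mathcal F_0\subset\mathcal F(\alpha,\tfrac12,M_\alpha)\quad\text{for every }\alpha>0\text{ and some }M_\alpha. \tag{2}$$

Under censoring, we observe $T_i=\min(X_i,U_i)$ and $\delta_i=1\{X_i\le U_i\}$. The $U_i\in(0,\infty]$ are independent copies of a variable $U$, independent of the lifetimes. Uncensored data correspond to $U=\infty$.

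An estimator $\hat r$ is the hazard rate of an estimated density with survivor function $\hat S$. Its loss is
$$\mathcal L(\hat r,r)=\int_0^\infty\Big(\sqrt{\hat r(t)}-\sqrt{r(t)}\Big)^2\sqrt{\hat S(t)S(t)}\;P(U\ge t)\,dt, \tag{3}$$
where the integrand is zero if $\hat SS=0$.

This loss equals the squared Hellinger distance $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ between the two laws of $(T,\delta)$. Indeed, for $U=u$ the affinity $\int\sqrt{pq}$ is
$$\int_0^u\sqrt{\hat rr\hat SS}+\sqrt{\hat S(u)S(u)},\qquad\text{and}\qquad 1-\sqrt{\hat S(u)S(u)}=\frac12\int_0^u(\hat r+r)\sqrt{\hat SS}.$$
Integration over the law of $U$ gives (3).

**Definition of the proposed estimator**

Let $\hat f$ maximize $\prod_i f(T_i)^{\delta_i}S(T_i)^{1-\delta_i}$ over $\mathcal M$, and put
$$\hat r(t)=\hat f(t)\Big/\Big(1-\int_0^t\hat f\Big). \tag{4}$$
A maximizer exists. The likelihood vectors of the kernels, together with their limit $0$ as $a\to0$, form a compact set, and a maximizer over its convex hull gives no weight to $0$. Any measurable choice of maximizer may be used.

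Most calculations use the density $g(y)=e^yf(e^y)$ of $Y=\log X$.

**Lemma 1.** Under Condition 1, the following hold.

(i) The function $g$ extends analytically to the strip $|\mathrm{Im}\,z|<\pi/2$. If $0<\varphi<\pi/2$ and $s=-\log\cos\varphi$, then
$$|g(y+iv)|\le C_\varphi\,P(|Y-y|\le s+1),\qquad |v|\le\varphi .$$

(ii) On each of the half-lines $y\ge0$ and $y\le0$ there is a positive function $q\le A$, nonincreasing in $|y|$, such that $|\log g(y)+y/2-\log q(y)|\le C$.

The constants depend only on $A$, $B$ and $\varphi$.

**Proof.** The extension is
$$g(z)=\frac{e^{-z/2}}{\sqrt{2\pi}}\int ae^{a\theta}\exp\Big(-\frac{a^2e^{-z}+\theta^2e^{z}}2\Big)\,dG .$$
Put $q_+(y)=\int a\exp(-\theta^2e^y/2)\,dG$, which is nonincreasing, and $q_-(y)=\int a\exp(-a^2e^{-y}/2)\,dG$, which is nondecreasing. Since $a\le A$ and $\theta\le B$,
$$|g(y+iv)|\le Ce^{-y/2}\min\{q_+(y-s),\,q_-(y+s)\},$$
$$g(y)\ge c_\varphi e^{-y/2}q_\pm(y)\quad\text{when }\pm y\ge-s-1 .$$
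Both inequalities also hold for $\varphi=s=0$, which gives (ii). For (i), integrate the second inequality over $[y-s-1,y-s]$ if $y\ge0$, and over $[y+s,y+s+1]$ if $y<0$. ∎

**Lemma 2.** Let $I$ be an interval of length $l$, and let $k\ge1$. There is a linear space of functions on $I$, of dimension at most $(2l+1)k$, with the following property. Every function that is real on $I$, and analytic and bounded by $C$ within distance $1/2$ of $I$, is uniformly within $2^{1-k}C$ of this space.

**Proof.** Divide $I$ into intervals of length at most $1/2$. On each, use the Taylor polynomial of degree $k-1$ at the midpoint and Cauchy's estimates. ∎

## 3. Main Results

This section proves a general inequality for maximum likelihood, applies it to the estimator (4), and then gives the lower bound.

Let $\mathcal P$ be a convex class of probability densities. Assume that $p^*(z)=\sup_{p\in\mathcal P}p(z)$ is positive and finite, and that a measurable maximum likelihood estimator exists for every sample size. For points $Z_1,\dots,Z_N$, define the *numerical rank* $D_N$ as the least dimension of a subspace of $\mathbb R^N$ which is within $N^{-3}$, in the maximum norm, of every vector
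$$\big(p(Z_j)/p^*(Z_j)\big)_{j\le N},\qquad p\in\mathcal P.$$
Any measurable upper bound may replace $D_N$ below.

The proof of Theorem 1 combines two known devices. One is a bounded function of the likelihood ratio, as in van de Geer (1993) and Baraud and Birgé (2018). The other is a leave-one-out bound by leverages, as in Forster and Warmuth (2002) and Mourtada and Gaïffas (2022).

**Theorem 1.** Let $Z_1,Z_2,\dots$ be independent with an arbitrary density $p_0$, and let $\hat p_n$ be the maximum likelihood estimator over a class $\mathcal P$ as above. Then
$$E\,H^2(\hat p_n,p_0)\le 42\inf_{p\in\mathcal P}H^2(p,p_0)+48\,\frac{1+ED_{n+1}}{n+1}.$$

**Proof.** Put $N=n+1$. Let $\hat p$ be the estimator from all $N$ points, and $\hat p_{-i}$ the estimator without $Z_i$. Each is positive at the points used to compute it. Differentiating the log-likelihood along segments of $\mathcal P$ gives
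$$\sum_j\Big(\frac{p(Z_j)}{\hat p(Z_j)}-1\Big)\le0,\qquad \sum_{j\ne i}\Big(\frac{p(Z_j)}{\hat p_{-i}(Z_j)}-1\Big)\le0,\qquad p\in\mathcal P. \tag{5}$$

First, we bound the effect of deleting one point. Fix $i$, and put $u_j=1-\hat p_{-i}(Z_j)/\hat p(Z_j)$ and $\ell_i=u_i\le1$. By (5), $\sum_ju_j\ge0$ and $\sum_{j\neq i}u_j/(1-u_j)\le0$. Hence
$$\sum_{j\ne i}\frac{u_j^2}{1-u_j}\le-\sum_{j\ne i}u_j\le\ell_i .$$
Thus $\ell_i\ge0$. For $j\ne i$ we also get $u_j^2\le1-u_j$, so that $1-u_j\le3$. Therefore
$$\|u\|_2^2\le\ell_i^2+3\ell_i\le4\ell_i .$$

Take the subspace that defines $D_N$, and multiply its $j$-th coordinate by $p^*(Z_j)/\hat p(Z_j)$. This factor is at most $N$ by (5). Let $\Pi$ be the orthogonal projection onto the resulting subspace, which does not depend on $i$. Then $\|u-\Pi u\|_2\le2N^{-3/2}$, and
$$\ell_i\le\sqrt{\Pi_{ii}}\,\|u\|_2+\frac2N\le\frac{\ell_i}2+2\Pi_{ii}+\frac2N .$$
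The trace of $\Pi$ is $D_N$, so
$$\sum_i\ell_i\le4(D_N+1). \tag{6}$$

Second, fix $\bar p\in\mathcal P$ and put $\psi_p=(\bar p-p)/(\bar p+p)$, with $0/0=0$. For $z\ge0$ and $0\le\rho\le1$,
$$\frac{z-\rho}{z+\rho}\le\frac{z-1}2+\frac32(1-\rho).$$
This is clear if $z=\rho=0$, and otherwise follows from $2\rho/(z+\rho)+(z+\rho)/2\ge2\sqrt\rho\ge2\rho$.

Apply this inequality with $z=\bar p(Z_i)/\hat p(Z_i)$ and $\rho=1-\ell_i$. By (5) and (6), $\sum_i\psi_{\hat p_{-i}}(Z_i)\le6(D_N+1)$. Since $Z_i$ is independent of $\hat p_{-i}$,
$$E\int\psi_{\hat p_n}\,p_0\le 6(1+ED_N)/N. \tag{7}$$

Finally, put $\Delta_p=\int(\bar p-p)^2/(\bar p+p)$ and $H_0=H(\bar p,p_0)$. Then
$$\int\psi_p\bar p=\tfrac12\Delta_p,\qquad \int\psi_p^2\bar p\le\Delta_p,\qquad H^2(p,\bar p)\le\Delta_p .$$
Write $p_0-\bar p=e^2+2e\sqrt{\bar p}$, where $e=\sqrt{p_0}-\sqrt{\bar p}$. The Cauchy–Schwarz inequality gives
$$\int\psi_pp_0\ge\tfrac12\Delta_p-H_0^2-2H_0\sqrt{\Delta_p}\ge\tfrac14\Delta_p-5H_0^2 .$$
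By (7), $E\Delta_{\hat p_n}\le20H_0^2+24(1+ED_N)/N$. The theorem follows from $H^2(p,p_0)\le2\Delta_p+2H_0^2$. ∎

The second result applies this inequality to the hazard rate.

**Theorem 2.** For every lifetime density and every censoring law, the estimator (4) satisfies
$$E\mathcal L(\hat r,r)\le42\inf_{\bar f\in\mathcal M}\mathcal L(\bar r,r)+\frac Cn\,E\big(\log(n+1)+R\big)^2,\qquad R=\max_{i\le n+1}|\log T_i|,$$
where $\bar r$ is the hazard rate of $\bar f$ and $C$ depends only on $A,B$. In particular, if Conditions 1 and 2 hold and $P(U\le t)\le Mt^\alpha$ for all $t>0$, then
$$E\mathcal L(\hat r,r)\le C'\,\frac{(\log n)^2}{n},\qquad n\ge2,$$
where $C'$ depends only on $A,B,\alpha,\beta,M$.

**Proof.** The density of $(T,\delta)$ is $p(t,1)=f(t)$, $p(t,0)=S(t)$, with respect to a measure that depends only on the censoring law. These densities form a convex class as $f$ ranges over $\mathcal M$.

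By Lemma 1(i), both $g(y)$ and $S(e^y)$ are analytic and uniformly bounded in the strip of half-width $1/2$. For $S(e^y)$, this holds because its derivative is $-g$. The kernels with $\theta=0$ and with $a=\min(A,\sqrt t)$ or $a=A$ show that $t\,p^*(t,1)$ and $p^*(t,0)$ are at least $c\min(1,t^{-1/2})$. At the observations, they are therefore at least $ce^{-R/2}$.

Apply Lemma 2 on $[-R,R]$ to both functions, with $k=\lceil C(\log(n+1)+R)\rceil$. This gives
$$D_{n+1}\le C(1+R)\big(\log(n+1)+R\big).$$
The first claim follows from Theorem 1. For the second, $P(|\log T|>y)\le3Me^{-\min(\alpha,\beta)y}$, so a union bound gives $ER^2\le CL^2$. ∎

**Remark.** Theorem 1 applies in the same way to other kernels, for which no priority is claimed here. For example, a normal location mixture divided by $p^*$ is bounded by $N^{1/2}$ on the strip $|\mathrm{Im}\,z|\le\sqrt{\log N}$. After rescaling, Lemma 2 gives $D_N\le C(\log N+\sqrt{\log N}\max_j|Z_j|)$. For a sub-Gaussian mixing law, the maximum likelihood estimator therefore has risk $O((\log n)/n)$, the order of the lower bound of Kim (2014).

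The lower bound needs oscillations in the density that can be produced by changing $G$. Lemma 3 gives their cost. Put
$$\kappa_\pm(u)=\exp(\mp u/2-e^u),\qquad \chi_\Omega(u)=\frac{\sin\Omega u}{\Omega u}\,e^{-u^2}.$$

**Lemma 3.** For each sign and each $\Omega\ge1$, there is a real function $\omega_\Omega$ such that $\kappa_\pm*\omega_\Omega=\chi_\Omega$ and, for every $\lambda>0$,
$$|\omega_\Omega(x)|\le C_\lambda\,\Omega^{\lambda+2}e^{\pi\Omega/2}e^{-\lambda|x|}.$$

**Proof.** We have $\int\kappa_\pm(u)e^{zu}du=\Gamma(z\mp\frac12)$ for $\mathrm{Re}\,z>\frac12$, and
$$\Phi(z):=\int\chi_\Omega(u)e^{zu}du=\frac{\sqrt\pi}{2\Omega}\int_{-\Omega}^{\Omega}e^{(z+iv)^2/4}dv .$$
Define
$$\omega_\Omega(x)=\frac1{2\pi i}\int_{\mathrm{Re}\,z=1}\frac{\Phi(z)}{\Gamma(z\mp\frac12)}\,e^{-zx}dz .$$
The integrand is entire. For $|\mathrm{Re}\,z|\le\lambda$ and $v=\mathrm{Im}\,z$, the formula for $\Phi$ and Stirling's formula give
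$$|\Phi(z)|\le C_\lambda e^{-(|v|-\Omega)_+^2/4},\qquad |\Gamma(z\mp\tfrac12)|^{-1}\le C_\lambda(1+|v|)^{\lambda+1}e^{\pi|v|/2}.$$
Moving the contour to $\mathrm{Re}\,z=\lambda\,\mathrm{sign}(x)$ proves the bound. Conjugate symmetry shows that $\omega_\Omega$ is real. The convolution identity follows from Fubini's theorem and Laplace inversion on $\mathrm{Re}\,z=1$. ∎

**Theorem 3.** Let the data be uncensored, and let $\alpha>0$, $\beta\ge1/2$ and $M>M_0$. As $n\to\infty$,
$$\inf_{\tilde r}\sup_{f\in\mathcal F(\alpha,\beta,M)}E\mathcal L(\tilde r,r)\sim\Big(\frac1\alpha+\frac1\beta\Big)\frac{(\log n)^2}{8\pi^2n},$$
$$\inf_{\tilde r}\sup_{f\in\mathcal F_0}E\mathcal L(\tilde r,r)\sim\frac{(\log n)^2}{4\pi^2n},$$
where the infima are over all estimators.

**Proof.** The upper bounds follow from Theorem 4 below. For the lower bounds, fix a small $\varepsilon>0$, on which the constants may depend. Put $b_+=\beta$ and $b_-=\alpha$, and write $b$ when the sign is understood.

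*Step 1: a family of mixtures.* Put $E_+(y)=\exp(-A^2e^{-y}/2)$ and $E_-(y)=\exp(-B^2e^{y}/2)$. On the logarithmic scale, the kernels with
$$(a,\theta)=(A,\sqrt2e^{-x/2})\qquad\text{and}\qquad(a,\theta)=(\sqrt2e^{-x/2},B)$$
are positive multiples of $E_+(y)\kappa_+(y-x)$ and $E_-(y)\kappa_-(-y-x)$, respectively. They satisfy Condition 1 for large $x$.

Let $J_\pm=[\varepsilon L/2,\,L/b_\pm]$ and $\rho^0_\pm(x)=L^{-2}e^{-b_\pm x}$. For functions $0\le\rho_\pm\le2\rho_\pm^0$ on $J_\pm$, define
$$h_\pm(y)=E_\pm(y)\int_{J_\pm}\kappa_\pm(\pm y-x)\rho_\pm(x)\,dx .$$
The functions $\kappa_\pm(u)e^{b_\pm u}$ are bounded, since $\beta\ge1/2$. Hence
$$h_\pm(y)\le CL^{-1}E_\pm(y)e^{\mp b_\pm y}\le CL^{-1}\min(e^{\alpha y},e^{-\beta y}). \tag{8}$$
Let $g_*$ be the density $k_{A,B}$ on the logarithmic scale. Since $M>M_0$, the density
$$g=h_++h_-+\Big(1-\int(h_++h_-)\Big)g_* \tag{9}$$
corresponds to a member of $\mathcal F(\alpha,\beta,M)$ for large $n$.

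*Step 2: the parameters.* For each sign, fill $[\varepsilon L,\,L/b-\varepsilon L]$ with as many blocks of length $L^{1/2}$ as fit with gaps of length $L^{1/4}$. In a block with right endpoint $y^*$, put $\Omega=(1-\varepsilon)(L-by^*)/\pi$, and take a grid of spacing $\pi/\Omega$. Note that $cL\le\Omega\le L$. A Riemann sum shows that the total number of grid points is
$$d=(1+o(1))\,(1-\varepsilon)\frac{L^2}{2\pi^2}\sum_\pm\frac{1-2\varepsilon b_\pm}{b_\pm}. \tag{10}$$

For a grid point $y_k$ with frequency $\Omega_k$, put $\sigma_k=L^3n^{-1/2}e^{-by_k/2}$, so that $\sigma_k\ge1/n$. For $\xi\in[-1,1]^d$, let $g_\xi$ be the density (9) obtained from
$$\rho_\pm(x)=\rho^0_\pm(x)+\sum_k\xi_k\sigma_k\,\omega_{\Omega_k}(x-y_k),$$
where the sum is over the grid points of that sign. By Lemma 3 with $\lambda=b$, each term of the sum, divided by $\rho^0_\pm(x)$, has absolute value at most
$$L^C\exp\Big(-\frac{L-by_k}2+\frac{\pi\Omega_k}2\Big)\le L^Ce^{-b\varepsilon^2L/2}.$$
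There are $O(L^2)$ terms, so Step 1 applies. Moreover, $g_\xi$ is affine in $\xi$, and
$$\sup_{\xi,y}|g_\xi(y)/g_0(y)-1|\le\eta_n\to0. \tag{11}$$

*Step 3: the information.* Consider the quadratic form $Q(\xi)=n\int(g_\xi-g_0)^2/g_0$. We claim that
$$Q(\xi)\ge cL^2\|\xi\|_2^2. \tag{12}$$
By homogeneity, assume that $\|\xi\|_\infty=|\xi_k|=1$. Take the sign belonging to $k$, and put $W(y)=\sum_j\xi_j\sigma_j\chi_{\Omega_j}(y-y_j)$, summed over that sign. For $|y-y_k|\le1$,
$$g_\xi(\pm y)-g_0(\pm y)=(1+o(1))W(y)+O(n^{-2}). \tag{13}$$

To verify (13), note that $E_\pm(\pm y)\to1$. The contributions of $g_*$ and of the opposite sign are at most a power of $n$ times $\exp(-cn^\varepsilon)$. It remains to extend the integral of each $\omega_{\Omega_j}$ from $J_\pm$ to $\mathbb R$. Outside $J_\pm$ we have $|x-y_j|\ge\varepsilon L/2$, while $\kappa_\pm(u)\le e^{|u|/2}$ and $|y-y_j|\le L/b$. Lemma 3 with a sufficiently large $\lambda$ makes the total error $O(n^{-2})$.

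At $y=y_k$, the other terms of $W$ from the same block vanish. The terms from other blocks sum to $o(\sigma_k)$, because of the gaps and the bound $\sigma_j\le\sigma_ke^{b|y_j-y_k|/2}$. There are $O(L)$ grid points per unit length, so $|W'(y)|\le CL^2\sigma_k$ for $|y-y_k|\le1$.

It follows that $|g_\xi-g_0|\ge\sigma_k/2$ on an interval of length $cL^{-2}$. On this interval $g_0\le Ce^{-by_k}$, by (8) and (9). Thus $Q(\xi)\ge cL^4$. Since $\|\xi\|_2^2\le d\le CL^2$, this proves (12).

*Step 4: the risk.* Let $\tilde g$ be any estimator. Clip it pointwise to $[(1-\eta_n)g_0,(1+\eta_n)g_0]$. By (11), this does not increase $\int(\sqrt{\tilde g}-\sqrt{g_\xi})^2$. Next, project it in $L^2(dy/g_0)$ onto the affine span of the $g_\xi$, and let $\tilde\xi\in\mathbb R^d$ be its coordinates. Then
$$H^2(\tilde g,g_\xi)\ge\frac{Q(\tilde\xi-\xi)}{4(1+\eta_n)n}. \tag{14}$$

Give $\xi$ the prior density $\prod_k\cos^2(\pi\xi_k/2)$, whose information matrix is $\pi^2I$. The van Trees inequality (van Trees, 1968; Gill and Levit, 1995) states that
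$$E(\tilde\xi-\xi)(\tilde\xi-\xi)^\top\succeq\big(E\,\mathcal I_n(\xi)+\pi^2I\big)^{-1},$$
where $\mathcal I_n$ is the Fisher information of the sample. Its regularity conditions hold because the family is affine and satisfies (11), and the prior vanishes on the boundary.

Identify $Q$ with its matrix. By (11), $\mathcal I_n(\xi)\preceq Q/(1-\eta_n)$. By (12), $\pi^2I\preceq o(1)Q$. Hence $E\,Q(\tilde\xi-\xi)\ge(1-o(1))d$, and by (14) the maximal risk is at least $(1-o(1))d/(4n)$. Use (10) and let $\varepsilon\to0$.

For $\mathcal F_0$, use only the sign $+$, with $\beta=1/2$ and $h_-=0$. All the kernels in (9) then have $a=A$. ∎

## 4. Bandwidth selection

We now attain the constant of Theorem 3. Where the data are plentiful and the density varies slowly, we use a damped Fourier kernel, in the spirit of Davis (1977) and Golubev and Levit (1996). Its bandwidth on the logarithmic scale is about $\pi$ divided by the logarithm of the local number of observations. Elsewhere we use maximum likelihood, and the absence of an extra logarithm in Theorem 1 makes these places negligible.

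Let $I_j=[j,j+1)$, $\mu_j=P(Y\in I_j)$ and
$$V_n(f)=\sum_{j\in\mathbb Z}\log(1+n\mu_j).$$
Under Condition 2, $\mu_j\le M\min(e^{\alpha(j+1)},e^{-\beta j})$. Therefore
$$V_n(f)\le\frac12\Big(\frac1\alpha+\frac1\beta\Big)L^2+O(L). \tag{15}$$

**Theorem 4.** For uncensored data there is an estimator $\tilde r$, depending on $A$ and $B$ but not on $\alpha,\beta,M$, such that uniformly on each class $\mathcal F(\alpha,\beta,M)$,
$$E\mathcal L(\tilde r,r)\le\frac{V_n(f)}{4\pi^2n}+o\Big(\frac{(\log n)^2}n\Big).$$

With (15), this gives the first upper bound of Theorem 3. The second follows from (2) by letting $\alpha\to\infty$.

**Proof.** Fix a small $\varepsilon>0$, and put
$$\varphi=\frac\pi2-\varepsilon,\qquad u_0=\sqrt{3/\varepsilon},\qquad w=\lceil u_0-\log\cos\varphi\rceil+4,\qquad K=w/\varepsilon .$$
Constants may depend on the class, but depend on $\varepsilon$ only when this is indicated. The terms $o(\cdot)$ are uniform over the class for fixed $\varepsilon$.

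*Step 1: the estimator.* Use $m=\lfloor n/L\rfloor$ observations as a pilot sample, and let $N_j$ be its count in $I_j$. Denote the logarithms of the other observations by $Y_1,\dots,Y_{n'}$, where $n'=n-m$. Call $j$ *regular* if
$$\min_{|i-j|\le w}N_i\ge n^\varepsilon\qquad\text{and}\qquad\max_{|i-j|\le w}N_i\le2e^K\min_{|i-j|\le w}N_i .$$

On a regular cell, let $\tilde g$ be the positive part of $\bar g(y)=\frac1{n'}\sum_i\mathcal K_j(y-Y_i)$, where
$$\mathcal K_j(u)=\frac{\sin\Omega_ju}{\pi u}\,e^{-\varepsilon Lu^2},\qquad \Omega_j=\frac{\frac12\log(LN_j)+3\varepsilon L}{\varphi}. \tag{16}$$

On any other cell, keep the $N'$ observations $Y_i$ that lie in $[j-2,j+3]$, and replace those outside $I_j$ by a symbol $*$. Put $\nu_j=P(Y\in[j-2,j+3])$. Given $N'$, these observations are independent, with density $g/\nu_j$ on $I_j$. By Lemma 1(i) with angle $1/2$, this density is analytic and bounded by a constant $C_0=C_0(A,B)\ge1$ within distance $1/2$ of $I_j$.

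Let $\hat p$ maximize the likelihood over all densities on $I_j\cup\{*\}$ with this property. A maximizer exists by Montel's theorem. Put $\tilde g=(N'/n')\hat p$ on $I_j$, with $\tilde g=0$ if $N'=0$.

Finally, divide $\tilde g$ by its integral, using a fixed density if the integral is zero. Let $\tilde r$ be the hazard rate of the corresponding lifetime.

*Step 2: the pilot sample.* Choose $C_1$ so that $P(|Y|>C_1L-3)\le n^{-3}$ for large $n$. The inequality of Okamoto (1958) gives $P(|\sqrt{N_j}-\sqrt{m\mu_j}|>x)\le2e^{-x^2}$. With probability $1-O(n^{-2})$, the cells with $|j|>C_1L$ are therefore empty, and
$$|\sqrt{N_j}-\sqrt{m\mu_j}|\le L\quad\text{for all }j. \tag{17}$$
The loss is at most $2$, so we may condition on a pilot sample with these properties. Let $\Delta_1$ and $\Delta_2$ be the integrals of $(\sqrt{\tilde g}-\sqrt g)^2$ over the regular cells and the other cells, before normalization.

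*Step 3: the other cells.* The class used on such a cell is convex and has $p^*\ge1$. By Lemma 2 and Theorem 1, its conditional risk is at most $C\log(1+N')/N'$ when $N'\ge1$. Also, $E(\sqrt{N'/n'}-\sqrt{\nu_j})^2\le\min(1/n',2\nu_j)$. The triangle inequality and Jensen's inequality give
$$E\int_{I_j}(\sqrt{\tilde g}-\sqrt g)^2\le\frac Cn\log(1+n\nu_j). \tag{18}$$
The cells with $|j|>C_1L$ contribute $o(1/n)$ in total.

For $|j|\le C_1L$, consider the window $W_j=[j-w,j+w+1]$. Call $j$ *sparse* if $\sup_{W_j}g\le n^{2\varepsilon-1}$. Call it *steep* if it is not sparse and the oscillation of $\log g$ on $W_j$ exceeds $K$. By (17), a cell which is neither sparse nor steep is regular for large $n$. By (18), the sparse cells contribute at most $C\varepsilon L^2/n$.

To count the steep cells, use the function $q$ of Lemma 1(ii). On each half-line, $\max\{\log q,-(C_1+2)L\}$ is monotone and has total variation at most $CL$. On a steep window not containing $0$, its oscillation is at least $K-w-C\ge K/2$, for small $\varepsilon$ and large $n$. The truncation does not affect this bound, because $\sup_{W_j}g>1/n$.

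Every point belongs to at most $2w+2$ windows. Hence there are at most $CwL/K+2w+2\le C\varepsilon L$ steep cells for large $n$. Each contributes at most $CL/n$, by (18). Thus
$$E\Delta_2\le C\varepsilon L^2/n. \tag{19}$$

*Step 4: the regular cells.* If $j$ is regular, (17) gives $LN_i=(1+o(1))n\mu_i$ for $|i-j|\le w$. These $\mu_i$ are therefore within a constant factor of $\mu_j$, depending on $\varepsilon$, and $n\mu_j\ge n^\varepsilon$.

Let $y\in I_j$. Comparing $y$ with the next cell away from zero, Lemma 1(ii) gives $g(y)\ge c_\varepsilon\mu_j$. Lemma 1(i) gives
$$|g(y-u+iv)|\le C_\varepsilon\mu_j\qquad(|u|\le u_0+1,\ |v|\le\varphi), \tag{20}$$
and the bound $C_\varepsilon$ for all $u$. By Cauchy's estimate, $|g(y-u)-g(y)|\le C_\varepsilon\mu_j|u|$ for $|u|\le u_0$. For $|u|\ge u_0$, we have $e^{-\varepsilon Lu^2}\le n^{-3}$.

For the bias, put $\phi(u)=g(y-u)e^{-\varepsilon Lu^2}$. Fourier inversion gives
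$$E\bar g(y)-g(y)=-\frac1{2\pi}\int_{|\tau|>\Omega_j}\hat\phi(\tau)\,d\tau .$$
Shift the integral defining $\hat\phi$ by $\pm i\varphi$. By (20) and $\varphi^2<3$, we get $|\hat\phi(\tau)|\le C_\varepsilon\mu_je^{3\varepsilon L-\varphi|\tau|}$. The choice (16) then yields
$$|E\bar g(y)-g(y)|\le C_\varepsilon\sqrt{\mu_j/n}.$$

For the variance, $\int\mathcal K_j^2\le\Omega_j/\pi$ and $\int|u|\mathcal K_j^2\le C_\varepsilon\log L$. Hence
$$\mathrm{Var}\,\bar g(y)\le\frac1{n'}\int\mathcal K_j^2(u)g(y-u)\,du\le\frac{g(y)}n\Big(\frac{\Omega_j}\pi+o(L)\Big).$$

Put $\zeta=\bar g(y)/g(y)-1$. Since $|\mathcal K_j|\le CL$ and $n\mu_j\ge n^\varepsilon$, the fourth moment formula for a mean of independent variables gives $E\zeta^4\le C_\varepsilon L^2/(n\mu_j)^2$. In particular, $g(y)E|\zeta|^3=o(L/n)$. For every real $\zeta$,
$$\big(\sqrt{(1+\zeta)_+}-1\big)^2\le\min\{\zeta^2,\ \zeta^2/4+|\zeta|^3\}. \tag{21}$$
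The second bound in (21) gives
$$E\int_{I_j}(\sqrt{\tilde g}-\sqrt g)^2\le\frac{\Omega_j}{4\pi n}+o\Big(\frac Ln\Big)\le\frac{\log(1+n\mu_j)+(C\varepsilon+o(1))L}{4\pi^2n}.$$
There are $O(L)$ regular cells. Summing over them, and using the first bound in (21) with the Cauchy–Schwarz inequality for the second moment, we obtain
$$E\Delta_1\le\frac{V_n(f)}{4\pi^2n}+(C\varepsilon+o(1))\frac{L^2}n,\qquad E\Delta_1^2\le C_\varepsilon\frac{L^4}{n^2}. \tag{22}$$

*Step 5: normalization.* Let $\vartheta\in[0,\pi/2]$ be the angle between $\sqrt{\tilde g}$ and $\sqrt g$ in $L^2$. Then $\sin^2\vartheta\le\min(1,\Delta_1+\Delta_2)$, so
$$\mathcal L(\tilde r,r)=2-2\cos\vartheta\le\sin^2\vartheta+\sin^4\vartheta\le\Delta_1+2\Delta_1^2+3\Delta_2 .$$
The final bound also holds when $\tilde g=0$. By (19) and (22), the inequality of the theorem holds with an additional term $C\varepsilon L^2/n$.

To remove this term, note that every class lies in one of the increasing classes $\mathcal F(1/k,1/2,k)$. Choose $\varepsilon_k$, and then increasing integers $n_k$, so that the whole remainder on the $k$-th class is at most $L^2/(kn)$ for $n\ge n_k$. Use $\varepsilon_k$ when $n_k\le n<n_{k+1}$. ∎

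## 5. Conclusion

For IG mixtures with bounded threshold and drift and polynomial tail bounds, the hazard rate can be estimated on the whole half-line at the rate $(\log n)^2/n$ in the loss (3), and this rate cannot be improved. For uncensored data, the concentration of lifetimes at zero contributes $1/(8\pi^2\alpha)$ to the minimax constant, and the tail contributes $1/(8\pi^2\beta)$. The bounds $A$, $B$ and $M>M_0$ do not affect the constant.

The maximum likelihood estimator attains the rate without bandwidth selection, and its risk bound remains valid outside the model with an added approximation term. We have not proved that it attains the exact constant, and we have not determined the constant under censoring. The estimator of Section 4 is an asymptotic construction, and no claim is made about its accuracy in small samples.
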